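# A Short Proof of the Capacity Bounds for Multilevel Threshold Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*—Ólafsson and Abu-Mostafa bounded the number of dichotomies of $N$ points in $\mathbf R^n$ that can be realized by $k\ge1$ parallel hyperplanes, with both output polarities allowed. Their lower bound, $2\sum_{i=0}^{n+k-1}\binom{N-1}{i}$, is for points in general position, and their upper bound is for arbitrary points. We give short, self-contained proofs of both. The lower bound follows from an explicit injection in the plane and one induction. This replaces the original system of restricted counting functions, together with a boundary inequality that was left unproved.

*Index Terms*—Capacity, dichotomy, function counting, general position, multilevel threshold element, parallel hyperplanes.

## I. INTRODUCTION

A multilevel threshold element forms a weighted sum of its inputs and reverses its output each time the sum crosses one of $k$ thresholds. Its capacity on a finite set is measured by the number of dichotomies it can realize. For one threshold and points in general position, this number is given by Cover's function-counting theorem [1].

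Takiyama [2] proposed an extension of Cover's formula to $k$ thresholds. The formula is not exact [3], [4]. Ólafsson and Abu-Mostafa [4] recast it as a lower bound and added an upper bound. Anthony [5] later gave an upper bound that is tight to within a constant for fixed $n$ and $k$. Kotsovsky and Batyuk [6] also obtained the order of growth for two thresholds. We know of no proof of the exact lower bound other than the one in [4].

That proof pins the hyperplanes to prescribed points one at a time, which produces $k+1$ counting functions. It then uses a recurrence linking these functions, a boundary inequality for the last of them, Cover's theorem, and Takiyama's solution of the recurrence. The boundary inequality is asserted without proof, and Section II shows that it is a real obstacle.

We pin only one hyperplane. The deletion and projection step of [1] then lowers the dimension until we reach the plane, where the required dichotomies can be written down. No earlier counting theorem is needed. This argument, in Section III, is our main contribution. The upper bound in [4] already has a short proof, and Section IV gives a version of it that yields a sharper estimate.

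## II. DEFINITIONS AND PROBLEM DESCRIPTION

Throughout, $n,k\ge1$ and $S$ is a set of $N\ge1$ points in $\mathbf R^n$. A *dichotomy* of $S$ is a map $f:S\to\{+1,-1\}$. It is *separable* by a $k$-level threshold element if

$$f(x)=\operatorname{sgn} q(w\cdot x)\qquad\text{for all }x\in S \tag{1}$$

for some $w\in\mathbf R^n$ and some real polynomial $q$ of degree at most $k$. Let $M(S,k)$ be the number of separable dichotomies.

This is the usual notion. Such a polynomial changes sign at most $k$ times, the polynomials $\pm\prod_i(s-t_i)$ change sign at prescribed thresholds $t_i$, and on a finite set the thresholds can always be moved off the inputs. As in the counts of [4], both polarities $f$ and $-f$ are included. Since no value $q(w\cdot x)$ in (1) is zero, *sufficiently small changes in $w$ and in the coefficients of $q$ leave $f$ unchanged*.

The set $S$ is in *general position* if every subset of at most $n+1$ points is affinely independent. For $N>n$ this says only that no hyperplane contains $n+1$ of the points. Put

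$$C(N,d)=2\sum_{i=0}^{d-1}\binom{N-1}{i}.$$

Then $C(1,d)=C(N,1)=2$, and Pascal's rule gives

$$C(N,d)=C(N-1,d)+C(N-1,d-1)\qquad(N,d\ge2). \tag{2}$$

*Theorem:* If $S$ is in general position, then

$$M(S,k)\ge C(N,n+k). \tag{3}$$

If $S$ is any set of $N\ge2$ points, and the differences of its points determine $D$ distinct lines through the origin, then

$$M(S,k)\le 2+\sum_{l=1}^{k}\binom{N-1}{l}\,C\bigl(\min\{D,\,l(N-1)\},\,n\bigr). \tag{4}$$

Inequality (3) is [4, (6a)]. Since $D\le\binom N2$, inequality (4) implies the upper bound [4, (9)].

A small example shows why we avoid pinning every hyperplane. The boundary inequality [4, (5)] asserts that $k$ parallel hyperplanes, each through its own prescribed point, still realize at least $C(N,n)$ dichotomies when the inputs and prescribed points together are in general position. Take $n=k=N=2$, prescribe the points $\pm(1,0)$, and take the inputs $\pm(0,1)$. Any strip bounded by parallel lines through the two prescribed points is symmetric about the origin. Hence, if the inputs are kept off the lines, as a perturbation argument requires, they receive the same label. This gives two dichotomies, whereas $C(2,2)=4$. General position does not exclude parallel difference vectors, so a proof of (3) has to allow for them.

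## III. LOWER BOUND

Let $m\ge2$. Call a finite nonempty set $X\subset\mathbf R^m$ *admissible* if

- every subset of at most $m$ of its vectors is linearly independent, and
- there is a vector $a$ with $a\cdot x>0$ for all $x\in X$.

Let $A(X)$ be the set of dichotomies of $X$ of the form (1), with $w\in\mathbf R^m$, $\deg q\le k$ and

$$q(0)=0.$$

The last condition pins one hyperplane to the origin. Note that $A(X)$ is closed under $f\mapsto-f$.

*Claim 1:* If $X\subset\mathbf R^2$ is admissible and has $N$ elements, then $|A(X)|\ge C(N,k+1)$.

*Proof:* The vectors lie in an open half-plane and have distinct directions. Number them $x_1,\dots,x_N$ in angular order. For each $j<N$, fix a vector $w_j$ such that the numbers $w_j\cdot x$, $x\in X$, are distinct and

$$w_j\cdot x_i<w_j\cdot x_j<0<w_j\cdot x_l\qquad\text{whenever } i<j<l.$$

A small generic perturbation of a normal to $x_j$, in the appropriate sense, has these properties.

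To each $T\subseteq\{1,\dots,N-1\}$ with $|T|\le k$ we assign a dichotomy $f_T\in A(X)$. Let $f_\emptyset\equiv+1$, which is realized by $w=a$ and $q(s)=s$. For nonempty $T$, let $j=\max T$. For each $i\in T\setminus\{j\}$, choose a threshold $t_i$ strictly between $w_j\cdot x_i$ and the next larger value of $w_j\cdot x$ on $X$. All these thresholds are less than $w_j\cdot x_j$. Define $f_T$ by (1), with

$$w=w_j,\qquad q(s)=s\prod_{i\in T\setminus\{j\}}(s-t_i).$$

We can recover $T$ from $f_T$. First, $f_T(x_j)=-1$ and $f_T(x_l)=+1$ for all $l>j$, so $j$ is the last index with a negative label. This determines $w_j$. Now read $x_1,\dots,x_j$ in decreasing order of $w_j\cdot x$. The label changes on arrival at $x_i$ exactly when $i\in T\setminus\{j\}$.

Thus the $f_T$ are $\sum_{i=0}^k\binom{N-1}{i}$ distinct dichotomies, all positive at $x_N$. Their negatives supply as many again. ■

*Claim 2:* If $X\subset\mathbf R^m$ is admissible and has $N$ elements, then $|A(X)|\ge C(N,m+k-1)$.

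*Proof:* We use induction on $N$, for all $m\ge2$ at once. The case $N=1$ is immediate and the case $m=2$ is Claim 1, so let $N\ge2$ and $m\ge3$.

Choose $x\in X$ on an extreme ray of the cone generated by $X$. Explicitly, take a vector $c$ for which the ratios $(c\cdot y)/(a\cdot y)$, $y\in X$, are distinct, and let $x$ give the least ratio $\lambda$. Then $b=c-\lambda a$ is orthogonal to $x$, and $b\cdot y>0$ for every $y$ in $X'=X\setminus\{x\}$.

Let $X''$ be the orthogonal projection of $X'$ onto $x^\perp\cong\mathbf R^{m-1}$. Any $m-1$ or fewer vectors of $X'$ are independent together with $x$, so their projections are independent. In particular, the projections are distinct, because $m-1\ge2$. They also have positive inner product with $b\in x^\perp$. Hence $X'$ and $X''$ are both admissible, and each has $N-1$ elements.

Every member of $A(X')$ extends to a member of $A(X)$. Indeed, we can perturb $w$ so that $w\cdot x\ne0$, and then add a small multiple of $s$ to $q(s)$ so that $q(w\cdot x)\neq0$.

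Every member of $A(X'')$ can be read as a member of $A(X')$ realized with $w\cdot x=0$, and it extends in *both* ways. To see this, add a small multiple of $s$ to $q(s)$ so that $q'(0)\ne0$, and replace $w$ by $w\pm\varepsilon x$. For small $\varepsilon>0$ the labels on $X'$ are unchanged, while the two values $q(\pm\varepsilon\|x\|^2)$ at $x$ have opposite signs.

Therefore, by induction and (2),

$$
\begin{aligned}
|A(X)|&\ge|A(X')|+|A(X'')|\\
&\ge C(N-1,m+k-1)+C(N-1,m+k-2)\\
&=C(N,m+k-1). \qquad\blacksquare
\end{aligned}
$$

Now let $S\subset\mathbf R^n$ be in general position. The set $X=\{(x,1):x\in S\}$ is admissible in $\mathbf R^{n+1}$. A member of $A(X)$ has the form $\operatorname{sgn}q(w\cdot x+w_0)$, and $q(s+w_0)$ has degree at most $k$ in $s$. It is thus a separable dichotomy of $S$. Claim 2 with $m=n+1$ proves (3).

## IV. UPPER BOUND

We use Schläfli's classical estimate [7], and include its proof for completeness.

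*Claim 3:* A nonempty family of at most $h$ hyperplanes through the origin divides $\mathbf R^n$ into at most $C(h,n)$ regions.

*Proof:* There are two regions if $n=1$ or if there is only one hyperplane. Otherwise remove one hyperplane $H$. The others form at most $C(h-1,n)$ regions, by induction on $h$. Restoring $H$ adds one region for each of the pieces into which they divide $H$, and there are at most $C(h-1,n-1)$ such pieces. Apply (2). ■

As in [4], we order the inputs by their weighted sums. However, we record only the comparisons that involve a point where the label changes.

Fix $p\in S$. Let $f$ be separable, and perturb its weight vector $w$ so that the values $w\cdot x$ are distinct. List $S$ in increasing order of these values. At most $k$ pairs of neighbors have different labels. In each such pair, mark the point that is farther from $p$ in the list. The marked points form a set $U\subseteq S\setminus\{p\}$ of some size $l\le k$. On walking along the list from $p$, the label changes exactly on arrival at a marked point. Hence

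$$f(x)=f(p)\,(-1)^{\#\{u\in U\;:\;u=x,\ \text{or}\ w\cdot(u-p)\text{ and }w\cdot(x-u)\text{ have the same sign}\}}. \tag{5}$$

If $l=0$, then $f$ is one of the two constant dichotomies. If $l\ge1$, consider the hyperplanes

$$\{w: w\cdot(y-u)=0\},\qquad u\in U,\quad y\in S\setminus\{u\}.$$

There are at most $h=\min\{D,l(N-1)\}$ of them. The exponent in (5) depends on $w$ only through the region containing it, and it is the same for $w$ and $-w$. So $f$ is determined by $U$, the sign $f(p)$, and a pair of opposite regions. By Claim 3, these can be chosen in at most

$$\binom{N-1}{l}\cdot2\cdot\tfrac12\,C(h,n)$$

ways. Summing over $l$ proves (4). The single term $l=k$ gives the bound [4, (7)] for elements whose $k$ thresholds are all effective.

For binary inputs, $S=\{-1,1\}^n$, the differences lie in $\{-2,0,2\}^n$. Thus $D\le(3^n-1)/2$, which gives [4, (8)]. The logarithmic form [4, (10)] also follows. We have $C(D,n)\le2D^{n-1}\le3^{n^2}$. Suppose $k\le2^{n-1}$, and put $r=n-\log_2k\ge1$. The logarithm to base 2 of $\sum_{l=0}^k\binom{2^n-1}{l}$ is at most $2^n=k2^r$. By the standard estimate $\sum_{l=0}^k\binom Nl\le(eN/k)^k$, it is also at most $k(r+\log_2e)$. The first quantity is at most $2kr$ when $1\le r\le2$, and the second is at most $2kr$ when $r\ge2$. Hence

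$$\log_2M(S,k)\le(\log_23)\,n^2+2k(n-\log_2k)\qquad(k\le2^{n-1}).$$

## V. DISCUSSION

The device of passing a threshold hyperplane through a point comes from [2] and [4], and the deletion and projection step in Claim 2 is Cover's [1]. What we add is to project along an extreme ray, leave the other $k-1$ thresholds free, and stop in the plane.

These choices remove the difficulty seen in Section II. Projection along an extreme ray keeps the vectors in a half-space, so in the plane they have a linear angular order and each $f_T$ reveals its own weight vector. That weight vector is chosen to break all ties before the free thresholds are placed. Parallel differences among the inputs therefore need no separate treatment. A further projection, from the plane to a line, could merge two inputs, which is why the induction stops where it does.

The lower bound is exact for $n=1$, where (3) and (4) coincide. It is also exact for $k=1$, by Claim 3 applied to the $N$ hyperplanes orthogonal to the vectors $(x,1)$. Cover's formula for affine threshold functions is therefore a consequence of the argument.

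Finally, (4) gives $M(S,k)\le2k^{n-1}N^{n+k-1}$. For fixed $n$ and $k$ and points in general position, $M(S,k)$ thus has order $N^{n+k-1}$. This order of growth is due to Anthony [5].

## VI. SUMMARY

We have proved the lower bound of Ólafsson and Abu-Mostafa for every input set in general position and every $k\ge1$, using a planar injection and one Pascal recurrence. Their upper bounds, for arbitrary and for binary inputs, follow from recording the points at which the label changes.
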